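# Dependent Reachable Sets for Several Constant Bearing Pursuers: What a Single Switch Achieves

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the dependent reachable set of several agents that follow one slower independent agent in the plane, each using the constant bearing pursuit strategy. All speeds are constant, and the independent agent's speed is at most $\mu<1$ times that of every follower. For one follower, earlier simulations suggest that extremal trajectories switch heading only once. For $n\ge 2$ followers, it is shown that $n+1$ switches always suffice to reach the whole set, and that some formations require this many. Nevertheless, every trajectory can be replaced by one with at most one switch that has the same endpoints, leaves no follower closer, and lasts at least $2E(\mu)/\pi$ times as long. Here $E$ is the complete elliptic integral of the second kind, and the constant is optimal. This yields the sharp comparison, uniform in the number of followers, between the maximum capture time and the time given by the Apollonius circles. The worst-case loss of capture time with $k$ switches is also determined, up to factors that depend only on $\mu$.

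## 1 Introduction

An agent that commits to a feedback strategy gives partial control of its position to the agent it follows. Makkapati, Vechalapu, Comandur and Hutchinson [1] call the set of positions to which it can be led the *dependent reachable set* (DRS). They analyze this set for one follower using the constant bearing pursuit strategy [2]. Two families of trajectories stand out in their analysis. Straight runs end on the Apollonius circle and include the trajectory that survives longest. Trajectories with a single switch, placed at an extreme point of an ellipse, appear numerically to extremize the relative distance [1, Hypotheses 5.1 and 5.2].

The location of that switch depends on the follower's line of sight (LOS). A trajectory tuned to one follower is therefore not tuned to another, and an independent agent that is surrounded can gain by turning many times. This paper asks how much a single switch still achieves when the followers are arbitrary in number, bearing and speed.

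Earlier work on several constant bearing pursuers concentrates on the maximum capture time $t_c$. Pashko and Yalovets [3] compute it by linear programming, and Makkapati and Tsiotras [4] study it by optimal control. The longest straight run, of duration $t_c^{(0)}$, can be read off from the Apollonius circles and underlies the geometric approach of Von Moll et al. [5]. For $n$ pursuers, Pshenichnyi's summation argument [6] gives $t_c\le n\,t_c^{(0)}$. The closing speed estimate used in [7] gives $t_c\le\frac{1+\mu}{1-\mu}t_c^{(0)}$, and a classical lemma on vector sums gives $t_c\le\pi t_c^{(0)}$ (see Section 4.2). For three pursuers as fast as the evader, Casini and Garulli [8] show that cooperation can at most halve the capture time of a decentralized strategy. The optimal constants for arbitrary teams, and the role of the number of switches in them, do not appear to have been determined.

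The following results are proved for followers that are all faster than the independent agent. They are planar unless stated otherwise.

1. Every trajectory is dominated, for all followers simultaneously, by a trajectory with at most one switch that lasts at least $2E(\mu)/\pi$ times as long. Among closed convex paths, the extremal ones are the curves of constant width.
2. Over all formations, the supremum of the ratio of $t_c$ to the best single-switch capture time is $\pi/(2E(\mu))$. For straight runs it is $\pi(1+\mu)/(2E(\mu))$. The sharp constant for straight runs is also found in every dimension.
3. With $k$ switches, the worst ratio exceeds one by an amount of order $q^kk^{-3/2}$, for fixed $\mu$ and an explicit $q<1$.
4. For $n\ge2$ followers, the worst-case number of switches needed to fill the DRS is exactly $n+1$.

Section 2 states the problem, and Section 3 collects basic facts about the reachable set. Section 4 contains the main theorem and its consequences. Section 5 treats a general number of switches, and Section 6 concludes.

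## 2 Problem Statement

The independent agent starts at the origin, and time is scaled so that it has unit speed:
$$\dot{\mathbf x}_I=\mathbf u=(\cos\psi,\sin\psi).$$
A *control* is a piecewise continuous unit vector function $\mathbf u$ on $[0,T]$. Its *duration* is $T$, and its *displacement* is $\mathbf X=\int_0^T\mathbf u\,d\tau$. A control has at most $k$ *switches* if it consists of at most $k+1$ constant pieces, called *legs*.

A *formation* consists of finitely many dependent agents, or followers. Follower $i$ has speed $v_i$ and starts at $-a_i\mathbf e_i$, where $a_i>0$ and $\mathbf e_i$ is a unit vector. We write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$.

**Assumption 2.1.** All speeds satisfy $v_i\ge v$ for a fixed $v>1$. We put $\mu=1/v$ and $c=\sqrt{v^2-1}$.

For a speed $w\ge v$ and a unit vector $\mathbf e$, define
$$N_{w,\mathbf e}(\mathbf x)=\sqrt{(w^2-1)\|\mathbf x\|^2+(\mathbf x\cdot\mathbf e)^2},\qquad g_{w,\mathbf e}(\mathbf x)=N_{w,\mathbf e}(\mathbf x)-\mathbf x\cdot\mathbf e .$$
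The function $N_{w,\mathbf e}$ is a strictly convex norm. Under constant bearing pursuit, follower $i$ copies the component of $\mathbf u$ perpendicular to $\mathbf e_i$ and advances along $\mathbf e_i$ at speed $N_{v_i,\mathbf e_i}(\mathbf u)$. Its position is therefore $\mathbf x_I-r_i\mathbf e_i$, where the range at time $T$ is
$$r_i=a_i-C_{\mathbf u}(v_i,\mathbf e_i),\qquad C_{\mathbf u}(w,\mathbf e)=\int_0^T g_{w,\mathbf e}(\mathbf u(\tau))\,d\tau. \tag{1}$$
For unit vectors $\mathbf u$,
$$w-1\le g_{w,\mathbf e}(\mathbf u)\le w+1. \tag{2}$$
Capture means that some range is zero. Since ranges decrease strictly, no capture occurs before time $T$ exactly when all ranges at time $T$ are nonnegative. Such a control is called *active*. Rescaling a control in time multiplies $T$, $\mathbf X$ and $C_{\mathbf u}$ by the same factor.

**Definition 2.2.** The *joint DRS* $\mathcal D(t)\subset\mathbb R^{2+n}$ of a formation of $n$ followers is the set of states $(\mathbf x_I,\mathbf r)$ produced by active controls of duration $t$. The subset produced with at most $k$ switches is $\mathcal D_k(t)$. The last times at which these sets are nonempty are denoted by $t_c$ and $t_c^{(k)}$.

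If two lines of sight are not parallel, the state carries the same information as the list of follower positions. A straight run in direction $\mathbf u$ meets the $i$th Apollonius circle at time $a_i/g_{v_i,\mathbf e_i}(\mathbf u)$. Thus $t_c^{(0)}$ is the distance from the origin to the farthest point in the intersection of the Apollonius disks.

**Problem 2.3.** How many switches are needed to fill $\mathcal D(t)$? If only $k$ are allowed, how large is
$$\rho_k=\sup\; t_c/t_c^{(k)},$$
where the supremum is over all formations, of any size, that satisfy Assumption 2.1?

The answers involve the constants
$$\kappa=\frac2\pi E(\mu)=\frac2\pi\int_0^{\pi/2}\sqrt{1-\mu^2\sin^2\psi}\,d\psi,\qquad q=(v-c)^2<1 .$$
When $v$ is replaced by another speed $w$, they are written $\kappa_w$ and $q_w$. Note that $q_w\le q$ for $w\ge v$.

## 3 Joint Reachable Sets

The first two lemmas are standard convexity arguments. The first also underlies the linear program in [3].

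**Lemma 3.1.** Let $\Gamma=\{(\mathbf u,-g_{v_1,\mathbf e_1}(\mathbf u),\dots,-g_{v_n,\mathbf e_n}(\mathbf u)):\|\mathbf u\|=1\}$. Then
$$\mathcal D(t)=\big((\mathbf 0,\mathbf a)+t\operatorname{conv}\Gamma\big)\cap\{\mathbf r\ge\mathbf 0\}=\mathcal D_{n+1}(t).$$

*Proof.* By (1), the change of state is $t$ times an average of points of the compact set $\Gamma$. Conversely, a convex combination of $m$ points of $\Gamma$ is realized by $m$ legs. By the Fenchel–Bunt theorem [9], every point in the convex hull of a connected subset of $\mathbb R^{n+2}$ is a convex combination of $n+2$ of its points. ∎

**Lemma 3.2.** Let $\mathbf u_1,\dots,\mathbf u_m$ be pairwise nonparallel unit vectors, let $\tau_j>0$, and put
$$Z=\Big\{\sum_j s_j\tau_j\mathbf u_j:\ |s_j|\le1\Big\}.$$
Every $\mathbf X\in Z$ is the displacement of a control with at most $m+2$ legs that uses only the directions $\pm\mathbf u_j$ and spends total time $\tau_j$ on the $j$th pair.

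*Proof.* The vectors $\mathbf s\in[-1,1]^m$ representing $\mathbf X$ form a polytope cut out by two linear equations. At a vertex, at most two coordinates satisfy $|s_j|<1$. Each of these requires two legs, and every other coordinate requires one. ∎

The next lemma describes the Fourier series of $N_{w,\mathbf e(0)}(\mathbf u)=\sqrt{w^2-\sin^2\psi}$. For $j\ge1$, put
$$\lambda_j=\frac1\pi\int_0^1s^{j-3/2}\sqrt{1-s}\,ds\sim\frac{j^{-3/2}}{2\sqrt\pi}.$$

**Lemma 3.3.** For $w>1$,
$$\sqrt{w^2-\sin^2\psi}=w\Big[\kappa_w-2\sum_{j\ge1}(-1)^jb_j(w)\cos2j\psi\Big],$$
where $0<b_{j+1}(w)\le q_w\,b_j(w)$ and
$$\sqrt{\tfrac{1-q_w}{1+q_w}}\;\lambda_jq_w^j\le b_j(w)\le\lambda_jq_w^j .$$

*Proof.* The constant term is the mean of the left side. With $z=-e^{2\mathrm i\psi}$, the left side equals
$$\frac{w}{1+q_w}\sqrt{1-q_wz}\,\sqrt{1-q_w/z}.$$
Expand both roots using $\sqrt{1-x}=1-\sum_{j\ge1}\lambda_jx^j$. In the coefficient of $z^j$, insert the integral formula for the coefficients of the first root and sum the series of the second. This gives
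$$b_j(w)=\frac{q_w^j}{\pi(1+q_w)}\int_0^1s^{j-3/2}\sqrt{(1-s)(1-q_w^2s)}\,ds,$$
from which all the bounds follow. ∎

Sharpness will come from the *regular ring* of $m$ followers, defined by $v_i=v$, $a_i=a$ and $\mathbf e_i=\mathbf e(2\pi i/m)$. Let $M_k$ be the infimum of $\max_{\mathbf e}C_{\mathbf u}(v,\mathbf e)$ over controls of duration one with at most $k$ switches. Let $M_\infty$ be the infimum over all controls of duration one.

**Lemma 3.4.** For regular rings, $t_c^{(k)}\to a/M_k$ and $t_c\to a/M_\infty$ as $m\to\infty$. Moreover,
$$M_0=v+1,\qquad M_1=v,\qquad M_\infty=v\kappa .$$

*Proof.* For a control of duration one, $\theta\mapsto C_{\mathbf u}(v,\mathbf e(\theta))$ is 2-Lipschitz. Its maximum over the ring is thus within $2\pi/m$ of its maximum over all $\theta$. Rescaling in time gives the limits.

For a straight run, the maximum is $v+1$, attained at $\mathbf e=-\mathbf u$. For two legs of durations $\ell_1\ge\ell_2$, take $\mathbf e$ opposite to the longer leg. Then $C_{\mathbf u}(v,\mathbf e)\ge(v+1)\ell_1+(v-1)\ell_2\ge v$. An out-and-back run has maximum exactly $v$. Finally, $C_{\mathbf u}(v,\mathbf e(\theta))$ has mean $v\kappa$ for every control of duration one, and it is constant for one lap of a circle. ∎

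## 4 Dependent Reachable Sets with a Single Switch

The following definition compares controls without reference to a particular formation.

**Definition 4.1.** A control $\hat{\mathbf u}$ *dominates* a control $\mathbf u$, possibly of a different duration, if
$$C_{\hat{\mathbf u}}(w,\mathbf e)\le C_{\mathbf u}(w,\mathbf e)\quad\text{for all } w\ge v\text{ and all unit vectors }\mathbf e .$$

In that case, in every formation, all final ranges under $\hat{\mathbf u}$ are at least as large as those under $\mathbf u$. In particular, $\hat{\mathbf u}$ is active whenever $\mathbf u$ is.

### 4.1 Theoretical Results

The main theorem rests on an inequality on the unit circle.

**Lemma 4.2.** Let $\Phi(\alpha,\beta)=\sqrt{(\alpha+\gamma\beta)^2+h^2\beta^2}$, with $\gamma\in\mathbb R$ and $h\ge1$. Let $(\alpha_0,\beta_0)$ be a unit vector with $\alpha_0>0$. Then some linear combination $\Lambda$ of $1,\alpha,\beta,\alpha\beta$ satisfies $\Lambda\le\Phi$ on the unit circle, with equality at both points $(\pm\alpha_0,\beta_0)$.

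*Proof.* All identities below are on the unit circle, where
$$\Phi^2=1+2\gamma\alpha\beta+H\beta^2,\qquad H=\gamma^2+h^2-1\ge\gamma^2 .$$
If $\beta_0=0$, take $\Lambda=1+\gamma\alpha\beta$. Then $\Phi^2-\Lambda^2=\beta^2(H-\gamma^2\alpha^2)\ge0$, and $\Lambda=\Phi=1$ at $(\pm1,0)$.

Now let $\beta_0\ne0$. Define $A>0$ and $B$ by $\Phi(\pm\alpha_0,\beta_0)=A\pm B\alpha_0\beta_0$, and put $m=B^2\beta_0^2$. Squaring the two equations gives
$$AB=\gamma,\qquad A^2+m\alpha_0^2=1+H\beta_0^2\ge1+mA^2 .$$
As a function on the plane, $\Phi$ is 1-Lipschitz in $\alpha$, so $m\le1$. Therefore $A^2(1-m)\ge1-m\alpha_0^2>0$, which implies
$$m<1\le A^2. \tag{3}$$

The functions
$$\Lambda_1=A+B\alpha\beta,\qquad \Lambda_2=A\beta/\beta_0+B\beta_0\alpha$$
both agree with $\Phi$ at $(\pm\alpha_0,\beta_0)$. Using $\alpha^2=1-\beta^2$, we obtain
$$\begin{aligned}
S_1&:=\Lambda_1^2+B^2(\beta^2-\beta_0^2)^2=(A^2+m\beta_0^2)+2\gamma\alpha\beta+B^2(1-2\beta_0^2)\beta^2,\\
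S_2&:=\Lambda_2^2=m+2\gamma\alpha\beta+(A^2/\beta_0^2-m)\beta^2 .
\end{aligned}$$
By (3), there is an $\eta\in[0,1]$ with $\eta(A^2+m\beta_0^2)+(1-\eta)m=1$. Then $\Phi^2-\eta S_1-(1-\eta)S_2$ is a constant multiple of $\beta^2$. It vanishes at $(\alpha_0,\beta_0)$, so it vanishes identically. Consequently,
$$\Phi^2\ge\eta\Lambda_1^2+(1-\eta)\Lambda_2^2\ge\big(\eta\Lambda_1+(1-\eta)\Lambda_2\big)^2,$$
and $\Lambda=\eta\Lambda_1+(1-\eta)\Lambda_2$ has the required properties. ∎

The dominating trajectory is constructed as follows. Among all possible followers of speed $v$, select one whose net displacement is largest. Then lead that follower to the same final position along a straight line.

**Theorem 4.3.** Every planar control of duration $T$ is dominated by a control with at most one switch, the same displacement, and a duration $L$ satisfying
$$\kappa T\le L\le T .$$

*Proof.* Let $\mathbf u$ be the given control and $\mathbf X$ its displacement. Put
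$$P(\theta)=\int_0^TN_{v,\mathbf e(\theta)}(\mathbf u)\,d\tau,\qquad R(\theta)=\sqrt{P(\theta)^2+\|\mathbf X\|^2-(\mathbf X\cdot\mathbf e(\theta))^2},$$
and define $L=\max_\theta R(\theta)/v$. The quantity $R(\theta)$ is the length of the net displacement of a follower with speed $v$ and LOS $\mathbf e(\theta)$, so $L\le T$. Since $R\ge P$ and $P$ has mean $v\kappa T$, we also have $L\ge\kappa T$. If $\mathbf u$ is a straight run, then $L=T$ and $\mathbf u$ itself suffices. Assume from now on that it is not.

Rotate the axes so that $R$ is maximal at $\theta=0$. Write $\mathbf u=(u_x,u_y)$, $\mathbf X=(x,y)$, $P_0=P(0)$, and
$$p(\mathbf u)=N_{v,\mathbf e(0)}(\mathbf u)=\sqrt{v^2u_x^2+c^2u_y^2}.$$
The condition $R'(0)=0$ reads
$$\int_0^T\frac{u_xu_y}{p(\mathbf u)}\,d\tau=\frac{xy}{P_0}. \tag{4}$$
The strict triangle inequality gives $P_0^2>v^2x^2+c^2y^2$. Hence $v^2L^2=P_0^2+y^2>v^2\|\mathbf X\|^2$.

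Set $y_0=y/L$ and $x_0=\sqrt{1-y_0^2}$, so that $Lx_0>|x|$. Let $\hat{\mathbf u}$ consist of the legs $(x_0,y_0)$ and $(-x_0,y_0)$, with durations $\frac12(L+x/x_0)$ and $\frac12(L-x/x_0)$. Its duration is $L$ and its displacement is $\mathbf X$. On both legs, $p=\sqrt{v^2-y_0^2}=P_0/L$. Together with (4), this shows that the four functions
$$p,\qquad u_x,\qquad u_y,\qquad u_xu_y/p \tag{5}$$
have the same integrals along $\hat{\mathbf u}$ as along $\mathbf u$.

Now fix $w\ge v$ and a unit vector $\mathbf e$. Let
$$Q=D^{-1}\big((w^2-1)I+\mathbf e\mathbf e^\top\big)D^{-1},\qquad D=\operatorname{diag}(v,c).$$
The vector $(\alpha,\beta)=D\mathbf u/p(\mathbf u)$ has unit length. Completing the square gives
$$N_{w,\mathbf e}(\mathbf u)=\sqrt{Q_{11}}\;p(\mathbf u)\,\Phi(\alpha,\beta),$$
where $\Phi$ has parameters $\gamma=Q_{12}/Q_{11}$ and $h^2=\det Q/Q_{11}^2$. Since $\det Q=w^2(w^2-1)/(v^2c^2)$ and $Q_{11}\le w^2/v^2$,
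$$h^2\ge\frac{1-w^{-2}}{1-v^{-2}}\ge1 .$$

The two legs of $\hat{\mathbf u}$ correspond to points $(\pm\alpha_0,\beta_0)$ with $\alpha_0>0$. By Lemma 4.2, the function $F=\sqrt{Q_{11}}\,p\,\Lambda(\alpha,\beta)$ satisfies $F\le N_{w,\mathbf e}$, with equality on both legs. Moreover, $F$ is a linear combination of the functions (5). Therefore
$$\int_0^L N_{w,\mathbf e}(\hat{\mathbf u})\,d\tau=\int_0^LF(\hat{\mathbf u})\,d\tau=\int_0^TF(\mathbf u)\,d\tau\le\int_0^TN_{w,\mathbf e}(\mathbf u)\,d\tau .$$
Subtracting $\mathbf X\cdot\mathbf e$ from both ends proves domination. ∎

In terms of the DRS, if $(\mathbf x,\mathbf r)\in\mathcal D(t)$, then $(\mathbf x,\hat{\mathbf r})\in\mathcal D_1(L)$ for some $L\in[\kappa t,t]$ and some $\hat{\mathbf r}\ge\mathbf r$.

The switch point lies on the ellipse with foci $\mathbf 0$ and $\mathbf X$ and major axis $L$. The two leg directions differ by a multiple of the selected LOS, so the switch point is extreme on the ellipse in that direction. It is thus a point of the kind observed numerically in [1, Hypothesis 5.2].

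**Corollary 4.4.** For a planar control of duration $T>0$, the following are equivalent:

1. No control with at most one switch and duration greater than $\kappa T$ dominates it.
2. Its displacement is zero, and its heading modulo $\pi$ is uniformly distributed over $[0,T]$.

One lap of a piecewise smooth closed convex curve has these properties exactly when the curve has constant width.

*Proof.* Property 1 forces $L=\kappa T$ in the preceding proof. Then $R\equiv P\equiv v\kappa T$, and hence $\mathbf X=\mathbf 0$. Since every $b_j(v)$ is nonzero, $P$ is constant exactly when $\int_0^Te^{2\mathrm ij\psi}d\tau=0$ for all $j\ge1$. This is uniform distribution modulo $\pi$.

Conversely, property 2 gives $C_{\mathbf u}(v,\cdot)\equiv v\kappa T$. Since $M_1=v$, a dominating control with at most one switch has duration at most $\kappa T$.

For a closed convex curve, let $W(\psi)$ be the distance between the two supporting lines of direction $\psi$. By the standard formula for the support function, $W+W''$ is the sum of the arc length distribution of the heading and its shift by $\pi$. As $W$ is $\pi$-periodic, this measure is uniform exactly when $W$ is constant. ∎

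**Theorem 4.5.** Every planar formation satisfying Assumption 2.1 obeys
$$t_c\le\frac{t_c^{(1)}}{\kappa}\le\frac{1+\mu}{\kappa}\,t_c^{(0)} .$$
The constants are optimal, so that
$$\rho_1=\frac{\pi}{2E(\mu)},\qquad\rho_0=\frac{\pi(1+\mu)}{2E(\mu)} .$$

*Proof.* The first inequality follows from Theorem 4.3. For the second, take an active control with legs $\mathbf u_1,\mathbf u_2$ of durations $\ell_1\ge\ell_2\ge0$. By (2), $g_{w,\mathbf e}(\mathbf u_2)\ge\frac{v-1}{v+1}g_{w,\mathbf e}(\mathbf u_1)$ for all $w\ge v$. The control is therefore dominated by the straight run along $\mathbf u_1$ of duration
$$\ell_1+\frac{v-1}{v+1}\,\ell_2\ge\frac{\ell_1+\ell_2}{1+\mu}.$$
By Lemma 3.4, both inequalities approach equality on large regular rings. ∎

The table lists the guaranteed fractions of the maximum capture time, rounded to three decimals, for the speed ratios used in [1].

| $\mu$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 |
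|---|---|---|---|---|---|
| No switch, $\kappa/(1+\mu)$ | 0.825 | 0.685 | 0.623 | 0.564 | 0.451 |
| One switch, $\kappa$ | 0.990 | 0.959 | 0.934 | 0.903 | 0.813 |

**Corollary 4.6.** For a planar formation satisfying Assumption 2.1, let $V$ be the infimum of the capture times that the followers can guarantee with arbitrary cooperative strategies. Then $V\le t_c\le\rho_0V$.

*Proof.* Constant bearing pursuit guarantees capture by time $t_c$, so $V\le t_c$. For each $t<t_c^{(0)}$, some straight run of duration $t$ stays in the interior of every Apollonius disk, where no strategy can intercept it. Hence $V\ge t_c^{(0)}$, and Theorem 4.5 applies. ∎

The factor in Corollary 4.6 is not claimed to be optimal.

### 4.2 The Limiting Case of $v=1$

At $v=1$, we have $\kappa=2/\pi$, and the bounds reduce to the classical argument for large partial sums of plane vectors [10, Lemma 6.3]. Choose a unit vector $\mathbf o$ with $\int_0^T|\mathbf u\cdot\mathbf o|\,d\tau\ge2T/\pi$. Replace the part of the control with $\mathbf u\cdot\mathbf o\ge0$ by one leg with the same displacement, and do likewise with the remaining part.

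The new control lasts at least $2T/\pi$. It dominates $\mathbf u$ because $g_{w,\mathbf e}$ is sublinear. Since $g_{w,\mathbf e}\ge0$, any two-leg control is in turn dominated by its longer leg. Thus
$$t_c\le\frac\pi2\,t_c^{(1)}\le\pi\, t_c^{(0)},$$
where the times are now suprema and may be infinite.

This merging argument also applies when $v>1$, but on a circle it still retains only the fraction $2/\pi$. Theorem 4.3 raises this to $\kappa$, which tends to one as $v$ grows.

### 4.3 Straight Runs in Higher Dimensions

The definitions of Section 2, Definition 4.1, and the convex hull formula of Lemma 3.1 carry over to $\mathbb R^d$. Let $\kappa^{(d)}$ be the mean of $\sqrt{1-\mu^2+\mu^2u_1^2}$ over unit vectors $\mathbf u\in\mathbb R^d$. Then
$$\kappa^{(2)}=\kappa,\qquad\kappa^{(3)}=\frac12+\frac{1-\mu^2}{2\mu}\operatorname{artanh}\mu .$$
Put $G_w(x)=\sqrt{w^2-1+x^2}+x$, so that $g_{w,-\mathbf e}(\mathbf u)=G_w(\mathbf u\cdot\mathbf e)$ for unit vectors $\mathbf u$.

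**Lemma 4.7.** For $w\ge v$, $x,y\in[-1,1]$ and $z\in\mathbb R$,
$$G_w(xy+z)\ge\frac{G_v(x)G_w(y)+v\,G_v'(x)G_w'(y)\,z}{v+1}.$$

*Proof.* Let $\tilde c=\sqrt{w^2-1}$, $p=\sqrt{c^2+x^2}$ and $\tilde p=\sqrt{\tilde c^2+y^2}$. Both $\xi=x/p$ and $\eta=y/\tilde p$ lie in $[-\mu,\mu]$. With $A=(1+\xi)(1+\eta)/(1+\mu)\in(0,2)$, the right side equals
$$A(xy+z)+Ap\tilde p\,(\mu-\xi\eta).$$
The Cauchy–Schwarz inequality gives $G_w(s)\ge As+\tilde c\sqrt{A(2-A)}$ for all real $s$. It thus suffices to show that $Ap^2\tilde p^2(\mu-\xi\eta)^2\le\tilde c^2(2-A)$.

Since $p^2=c^2/(1-\xi^2)$ and $\tilde p^2=\tilde c^2/(1-\eta^2)$, this is equivalent to
$$c^2(\mu-\xi\eta)^2\le(1-\xi)(1-\eta)\big[2+2\mu-(1+\xi)(1+\eta)\big]=(1+\mu-\xi-\eta)^2-(\mu-\xi\eta)^2 .$$
The last inequality holds because $c^2+1=v^2$, $\mu-\xi\eta>0$, and
$$(1+\mu-\xi-\eta)-v(\mu-\xi\eta)=v(\mu-\xi)(\mu-\eta)\ge0 .\qquad∎$$

**Theorem 4.8.** In $\mathbb R^d$ with $d\ge2$, the supremum of $t_c/t_c^{(0)}$ over formations satisfying Assumption 2.1 is $(1+\mu)/\kappa^{(d)}$.

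*Proof.* Given a control of duration $T$, let $\mathbf o$ maximize $K(\mathbf e)=\int_0^TG_v(\mathbf u\cdot\mathbf e)\,d\tau$ over unit vectors. Averaging gives $K(\mathbf o)\ge v\kappa^{(d)}T$. With $\mathbf u_\perp=\mathbf u-(\mathbf u\cdot\mathbf o)\mathbf o$, stationarity gives
$$\int_0^TG_v'(\mathbf u\cdot\mathbf o)\,\mathbf u_\perp\, d\tau=\mathbf 0 .$$
Apply Lemma 4.7 with $x=\mathbf u\cdot\mathbf o$, $y=\mathbf e\cdot\mathbf o$ and $z=\mathbf u_\perp\cdot\mathbf e$, and integrate. The term containing $z$ vanishes, leaving
$$\int_0^TG_w(\mathbf u\cdot\mathbf e)\,d\tau\ge\frac{K(\mathbf o)}{v+1}\,G_w(\mathbf o\cdot\mathbf e).$$
Hence the straight run along $\mathbf o$ of duration $K(\mathbf o)/(v+1)\ge\kappa^{(d)}T/(1+\mu)$ dominates $\mathbf u$.

For sharpness, take $v_i=v$, $a_i=1$, and lines of sight that become dense in the sphere. Then $t_c^{(0)}\to1/(v+1)$. The spherical average of the points of $\Gamma$ lies in $\operatorname{conv}\Gamma$, so $t_c\ge1/(v\kappa^{(d)})$. ∎

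## 5 The Optimization Problem with $k$ Switches

This section returns to the plane. It uses a classical result on Chebyshev systems [11, Chapter II]. Suppose that no nontrivial linear combination of $2l+1$ continuous functions on a compact interval has more than $2l$ zeros. Then every finite positive measure on the interval gives these functions the same integrals as some positive measure with at most $l+1$ atoms.

**Lemma 5.1.** For every control and every integer $m\ge0$, there is a control with at most $m+5$ legs that has the same duration, the same displacement, and the same integrals of $e^{2\mathrm ij\psi}$ for $1\le j\le m$.

*Proof.* By Carathéodory's theorem, we may assume that there are finitely many legs. Group parallel legs as in Lemma 3.2. The duration and the stated integrals are unchanged by reversing a leg. It therefore suffices to reduce the number of groups to at most $m+3$, while preserving these quantities and keeping $\mathbf X\in Z$.

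We may assume that there are at least two groups, so $Z$ is a polygon. The point $\mathbf X$ lies on a segment from $\mathbf 0$ to a point $\mathbf X^*$ on an edge of $Z$, say one parallel to $\mathbf u_1$. Orient the other $\mathbf u_j$ to have positive inner product with the outer normal of this edge. Then
$$\mathbf X^*=s_1\tau_1\mathbf u_1+\sum_{j\ge2}\tau_j\mathbf u_j,\qquad |s_1|\le1.$$
After a rotation, the headings of the $\mathbf u_j$ with $j\ge2$ lie in a compact interval $J\subset(-\pi/2,\pi/2)$.

Consider the $2m+3$ functions $1,\cos\psi,\sin\psi,\cos2j\psi,\sin2j\psi$ with $1\le j\le m$. Suppose that a linear combination $f$ has $2m+3$ zeros in $J$. The identity
$$\big(\cos^2\psi\,(f/\cos\psi)'\big)'=(f''+f)\cos\psi$$
and Rolle's theorem give $2m+1$ zeros of $f''+f$ in $J$. This is a trigonometric polynomial of degree at most $m$ in $2\psi$, so it vanishes identically. Then $f$ is a combination of $\cos\psi$ and $\sin\psi$ with at least three zeros in $J$, and hence $f=0$.

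The quoted result now replaces the groups $j\ge2$ by at most $m+2$ groups with the same integrals. The new set $Z$ contains $\mathbf 0$ and $\mathbf X^*$, and hence $\mathbf X$. ∎

**Theorem 5.2.** There are positive constants $K_1$ and $K_2$, depending only on $v>1$, such that for all $k\ge1$,
$$K_1\,q^kk^{-3/2}\le\rho_k-1\le K_2\,q^kk^{-3/2}.$$

*Proof.* For the upper bound, we may assume $k\ge4$, since $\rho_k\le\rho_0$. Apply Lemma 5.1 with $m=k-4$ to an active control $\mathbf u$ of duration $T$. The resulting control $\hat{\mathbf u}$ has at most $k$ switches. By Lemma 3.3, for $w\ge v$,
$$|C_{\hat{\mathbf u}}(w,\mathbf e)-C_{\mathbf u}(w,\mathbf e)|\le4wT\sum_{j>m}b_j(w)\le\frac{4wT\lambda_{k-3}\,q^{k-3}}{1-q}.$$
By (2), $C_{\mathbf u}(w,\mathbf e)\ge w(1-\mu)T$. Hence $C_{\hat{\mathbf u}}\le(1+\varepsilon)C_{\mathbf u}$, where
$$\varepsilon=\frac{4\lambda_{k-3}\,q^{k-3}}{(1-q)(1-\mu)}.$$
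Rescaling $\hat{\mathbf u}$ to duration $T/(1+\varepsilon)$ makes it active. Thus $\rho_k\le1+\varepsilon$.

For the lower bound, take a control of duration one with at most $k+1$ legs. Put
$$\nu_j=\int_0^1e^{2\mathrm ij\psi}d\tau,\qquad C(\theta)=C_{\mathbf u}(v,\mathbf e(\theta)),\qquad\delta=\max C-v\kappa .$$
The function $\max C-C$ is nonnegative with mean $\delta$, so its Fourier coefficients are bounded by $\delta$. By Lemma 3.3, $v\,b_j(v)|\nu_j|\le\delta$ for $j\ge1$.

The matrix $(\nu_{j-l})_{j,l=0}^{k+1}$ has unit diagonal and rank at most $k+1$. Being singular, it is not strictly diagonally dominant. Using $b_{k+1}(v)\le q^{k+1-j}b_j(v)$, we obtain
$$1\le2\sum_{j=1}^{k+1}|\nu_j|\le\frac{2\delta}{v(1-q)\,b_{k+1}(v)}.$$
Lemma 3.4 and $\kappa\le1$ now give
$$\rho_k\ge M_k/M_\infty\ge1+\tfrac12(1-q)\,b_{k+1}(v).$$
The lower bound on $b_{k+1}(v)$ in Lemma 3.3 completes the proof. ∎

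It remains to count the switches needed when no loss is allowed. Fix $n\ge2$, and for $0\le i<n$ put
$$\theta_i=\frac{\pi i}{n},\qquad P_i=\int_0^TN_{v,\mathbf e(\theta_i)}(\mathbf u)\,d\tau,\qquad\sigma_n=\frac1n\sum_{i=0}^{n-1}\sqrt{v^2-\cos^2\theta_i}.$$

**Lemma 5.3.** Every control of duration $T$ satisfies $\frac1n\sum_iP_i\ge\sigma_nT$. All the $P_i$ equal $\sigma_nT$ exactly when the control spends time $T/n$ moving perpendicular to each $\mathbf e(\theta_i)$.

*Proof.* Write the heading as $\psi=\pi/2+\chi$. By Lemma 3.3,
$$\frac1n\sum_iN_{v,\mathbf e(\theta_i)}(\mathbf u)=v\Big[\kappa-2\sum_{l\ge1}b_{ln}(v)\cos 2ln\chi\Big].$$
Since all $b_j(v)$ are positive, the minimum is attained exactly when $\chi$ is a multiple of $\pi/n$, and its value is $\sigma_n$. This proves the inequality and shows that equality permits only the stated directions.

Let $\tau_l$ be the time spent perpendicular to $\mathbf e(\theta_l)$. Then
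$$P_i=\sum_l\tau_l\sqrt{v^2-\cos^2(\theta_l-\theta_i)} .$$
The matrix of this system is circulant. Its eigenvalues are $n\sigma_n$ and, for $1\le s<n$,
$$-nv\sum_{j\in\mathbb Z,\ j\equiv s\ (\mathrm{mod}\ n)}b_{|j|}(v)<0 .$$
It is therefore invertible, and $\tau_l=T/n$ is the only solution with all $P_i=\sigma_nT$. ∎

The second part of the next theorem uses signed sums of roots of unity, as in Reinhardt's work on extremal polygons [12].

**Theorem 5.4.** Let $n\ge2$ and $v>1$.

1. Every planar formation of $n$ followers satisfying Assumption 2.1 has $\mathcal D_{n+1}(t)=\mathcal D(t)$. For followers of speed $v$ with lines of sight $\mathbf e(\theta_0),\dots,\mathbf e(\theta_{n-1})$, one has $\mathcal D_n(t)\ne\mathcal D(t)$ whenever $0<t\le\min_ia_i/(v+1)$.
2. The regular ring of $2n$ followers has $t_c=a/\sigma_n$. The least number of switches that attains $t_c$ is $n+1$ if $n$ is a power of two, and $n-1$ otherwise.

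*Proof.* Identify the plane with $\mathbb C$, and let $\zeta=e^{\mathrm i\pi/n}$. The controls in the equality case of Lemma 5.3 have displacements
$$\mathbf X=\frac{\mathrm iT}{n}\sum_{l=0}^{n-1}s_l\zeta^l,\qquad|s_l|\le1. \tag{6}$$
Such a control needs $n$ legs, plus one more for each $l$ with $|s_l|<1$.

For part 1, the equality is Lemma 3.1. In the stated time interval, every control is active by (2). The points (6) with $T=t$ fill a polygon with nonempty interior, while those obtained with at most $n+1$ legs lie on finitely many segments. Choose a control as in (6) whose displacement is off these segments. By (1), any control of duration $t$ reaching the same state has the same displacement and has all $P_i=\sigma_nt$. By Lemma 5.3, it cannot have fewer than $n+2$ legs.

For part 2, the lines of sight are $\pm\mathbf e(\theta_i)$. A control is active exactly when $P_i+|\mathbf X\cdot\mathbf e(\theta_i)|\le a$ for all $i$. Lemma 5.3 gives $T\le a/\sigma_n$, with equality exactly for the controls (6) of that duration with $\sum_l s_l\zeta^l=0$. By Lemma 3.2, one of them has at most $n+2$ legs.

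If $n=fm$ with $f\ge3$ odd, set $s_{l+hm}=(-1)^h$ for $0\le l<m$ and $0\le h<f$. The sum vanishes because $-\zeta^m$ is an $f$th root of unity different from one. Hence $n$ legs suffice.

Finally, let $n$ be a power of two, and suppose that $n+1$ legs suffice. After multiplying by a power of $\zeta$ and using $\zeta^n=-1$, we may assume that $s_l=\pm1$ for all $l\ge1$. Subtracting the complex conjugate equation gives
$$\sum_{l=1}^{n-1}(s_l+s_{n-l})\zeta^l=0 .$$
The minimal polynomial of $\zeta$ over $\mathbb Q$ is $z^n+1$, so every coefficient vanishes. For $l=n/2$, this contradicts $s_{n/2}=\pm1$. ∎

For example, the longest evasion from a regular ring of 16 followers requires nine switches, whereas a ring of 18 followers requires eight.

## 6 Conclusion

For $n\ge2$ faster constant bearing pursuers in the plane, filling the joint DRS takes $n+1$ switches in the worst case. For survival, however, a single switch always secures the fraction $2E(\mu)/\pi$ of the maximum capture time. This fraction is optimal, and it exceeds 93% when every follower is at least twice as fast as the independent agent. The sharp constant for straight runs was obtained in every dimension, and the worst-case planar loss with $k$ switches was shown to have order $q^kk^{-3/2}$ for fixed $\mu$. The exact values of $\rho_k$ for $k\ge2$ and the sharp single-switch constant in three dimensions are not determined here.
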